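# Fragmentation of the Condensate in Large Deviations with Several Constraints, with Applications to Queuing Networks and the Ideal Bose Gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent geometric occupation numbers, conditioned on $d$ linear constraints, may undergo a multi-dimensional Bose–Einstein condensation. We ask how many sites carry the condensate and how they share it. The site parameters are assumed to have a limiting density of states with no outliers; no smoothness is required. The constraints are binding inequalities, or equalities up to a bounded error, and their levels are drawn from an arbitrarily small fixed ball. We prove that the number of fragments is stochastically at least a sum of $d$ independent Bernoulli variables, whose parameters are given by the density of states and the Hessian of the rate function. Equality holds if and only if the condensate has neither a diffuse part nor macroscopic thermal fluctuations. In that case, fragments with the same limiting parameters share their mass like a uniformly broken stick. We prove equality for independent disorder under an edge condition. For disorder with a continuous positive density on a smooth, positively curved convex body, we also obtain the law at every fixed level in the condensed phase. For the condensed ideal Bose gas on any three-dimensional torus, with number and momentum prescribed as above, the affine dimension of the set of condensed momenta is binomial, with the condensate fraction as its parameter.

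## 1. Introduction

When a disordered system with a product steady state holds too many particles, the excess typically collects at its slowest site. This form of Bose–Einstein condensation (BEC) is familiar from hopping models and queuing networks [2, 3, 4]. Merhav and Kafri [1] studied it as a large deviations phenomenon. They imposed two linear constraints at once, found seven phases, and proposed the notion of a multi-dimensional BEC. They also asked which configurations dominate the rare event.

Their analysis takes the condensing state to be fixed, or to have finitely many values. A state that moves continuously with the constraints is set aside, because the density of a single site parameter would have to vanish on an interval. This obstacle disappears when sites have two or more parameters. Many sites of nearly the same type then compete for the condensate, and the differences between their costs are invisible on the exponential scale.

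We show that the rate function nevertheless governs the outcome of this competition. Its Hessian defines a law on $\{0,\dots,d\}$. When the constraint levels are averaged over a small ball, no arrangement of sites with the given density of states, and without outliers, can be less fragmented than this law. The arrangements that attain it are exactly those whose condensate is carried by individual sites with non-fluctuating occupation densities. For these we also find the law of the fragment sizes.

The closest earlier work is that of Plyashechnik, Sokolik and Lozovik [5]. By a saddle-point calculation, they found that an ideal gas with fixed momentum in a cubic box may condense on up to eight modes. For momentum along an axis, they located the alternating intervals with one and two condensates. Large deviation principles for weighted sums without steepness were proved by Najim [6]. Condensation driven by constraints that are nonlinear in the occupation numbers is studied in [7, 8] and, with disorder, in [9]. Other mechanisms of fragmentation are described in [10, 11].

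Our method was suggested by the local Steiner formula and the weak continuity of curvature measures [12], and by the identity between a divergence and the dimension of a face in constrained regression [13]. Related effects occur in sparse deconvolution, where a spike splits over neighbouring grid points [14] and degrees of freedom can be defined without a grid [15].

Section 2 describes the phenomenon in a line of queues. Section 3 sets up the problem and states the main theorem, and Section 4 proves it. Section 5 treats disordered networks and the Bose gas. The local estimates needed for conditioning are in the Appendix.

## 2. Informal Illustration of the Results

Consider $M$ queues in series, with arrival rate $\alpha$ and service rates $\mu_i>\alpha$. The steady state is

$$P(\{n_i\})=\prod_i(1-p_i)p_i^{n_i},\qquad p_i=e^{-\epsilon_i},\tag{1}$$

with $p_i=\alpha/\mu_i$. A customer waiting at queue $i$ costs $v_i$. We condition on the joint overflow $\sum_i n_i\ge MU_0$, $\sum_i v_in_i\ge MV$, in the region where both constraints bind.

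Draw the queues as points $(v_i,\epsilon_i)$, scattered independently over a disk. The two Chernoff parameters define a line $\epsilon=\lambda_0+\theta v$ below all the points. A queue at height $s$ above the line holds $1/(e^s-1)$ customers on average, so condensation occurs when the line reaches the points.

In the limit, the line touches the disk at one point, with abscissa $v^*$. At finite $M$, it rests against a random polygon. It may touch a vertex, which gives one jammed queue, or lie along an edge, which gives two. Both possibilities survive as $M\to\infty$. We will show that the number $K$ of jams satisfies

$$\Pr\{K=2\}=1-\Pr\{K=1\}=\frac{\rho R}{\chi+\rho R}.\tag{2}$$

Here $\rho M$ is the number of condensed customers, and $1/R$ is the second derivative of the lower boundary of the disk at $v^*$. The quantity $\chi$ is the variance per site of $\sum_i(v_i-v^*)n_i$ in the non-condensed background. When $K=2$, the jams hold fractions $t$ and $1-t$ of the condensate, with $t$ uniform on $[0,1]$.

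Thus one jam is typical near the transition, and two are typical deep in the condensed phase. No phase boundary separates these regimes.

## 3. Several Constraints

For each $M$ there is a finite or countable set of sites. Site $i$ has a *type* $x_i=(\epsilon_i,u_i)\in\mathbb R\times\mathbb R^d$, and the occupation numbers follow (1). The following assumptions hold throughout.

- The measures $\nu_M=M^{-1}\sum_i\delta_{x_i}$ converge vaguely to a density of states $\nu$, and every $x_i$ lies in its support $\mathcal X$.
- On $\mathcal X$, we have $\epsilon>0$ and $\mathbf e\cdot u\ge1$ for a fixed vector $\mathbf e$. The vectors $u$ span $\mathbb R^d$.
- If $\mathcal X$ is unbounded, then $|u|=o(\epsilon)$ at infinity and $\sup_M\int e^{-\epsilon/2}d\nu_M<\infty$.

Write

$$f(s)=-\ln(1-e^{-s}),\qquad b(s)=\frac1{e^s-1},\qquad\sigma^2(s)=b(s)(1+b(s)).$$

The *gap* of a type is $s_\lambda(x)=\epsilon-\lambda\cdot u$. On $\mathcal D=\{\lambda:s_\lambda\ge0\text{ on }\mathcal X\}$, put

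$$F(\lambda)=\int f(s_\lambda)\,d\nu,\qquad J(U)=F(0)+\sup_{\lambda\in\mathcal D}[\lambda\cdot U-F(\lambda)].\tag{3}$$

Fix a closed ball $B$ in the interior of the convex cone generated by the vectors $u$. Positive constants $c,C$ do not depend on $U\in B$ or on $M$, which is always taken large.

**Lemma 1.** *For $U$ in a neighbourhood of $B$, the supremum in (3) is attained at a single point $\lambda(U)=\nabla J(U)$. There is a unique $\lambda_M(U)$ for which all gaps $s_i=s_{\lambda_M(U)}(x_i)$ are positive and*

$$\sum_im_iu_i=MU,\qquad m_i=b(s_i).\tag{4}$$

*With $\sigma_i^2=\sigma^2(s_i)$, the matrix $\Sigma=\sum_i\sigma_i^2u_iu_i^T$ is at least $cMI$. The maps $\lambda_M$ are smooth, uniformly Lipschitz, and converge uniformly to $\lambda$.*

*Proof.* Define $F_M$ with $\nu_M$ in place of $\nu$, on the open convex set where all site gaps are positive. It is strictly convex and diverges at the boundary.

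A neighbourhood of $B$ lies inside a cone generated by finitely many vectors $u$, and each of them is approximated by sites. Hence $\lambda\cdot U'\le C$ on the domain of $F_M$ whenever $|U'-U|\le c$. This gives $\lambda\cdot U-F_M(\lambda)\le C-c|\lambda|$, and the same bound holds for $F$. The maximizers therefore exist, are unique, and are bounded. Equation (4) is the first-order condition, and uniqueness gives $\lambda=\nabla J$.

For $\lambda\in\mathcal D$ and $\eta>0$, we have $F_M(\lambda-\eta\mathbf e)\to F(\lambda-\eta\mathbf e)$, and the latter increases to $F(\lambda)$ as $\eta\downarrow0$. Conversely, let $\lambda_M'\to\lambda$, with $\lambda'_M$ in the domain of $F_M$. Then $\lambda\in\mathcal D$, and $F_M(\lambda_M')\ge F_M(\lambda_M'-\eta\mathbf e)$ gives $\liminf F_M(\lambda'_M)\ge F(\lambda)$. These two facts imply $\lambda_M(U_M)\to\lambda(U)$ whenever $U_M\to U$.

Choose $d$ small disjoint balls centred in $\mathcal X$, such that vectors $u$ taken one from each have determinant bounded away from zero. Each ball contains at least $2c_0M$ sites, all with $m_i\ge c$. Since $\sum_i m_i\le M\mathbf e\cdot U$, at least $c_0M$ sites in each ball have $m_i\le L_0$, for a constant $L_0$. Call these the *bulk sites*. They give $\Sigma\ge cMI$. Finally, $\nabla\lambda_M=M\Sigma^{-1}$. ∎

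Outside a compact set of types, $m_i\le Ce^{-0.9\epsilon_i}$. Sites with $m_i\ge c$ therefore stay in a compact set, and for every $r$,

$$\sum_im_i(1+|x_i|)^r\le C_rM.\tag{5}$$

Put $w_i=m_i/M$ and

$$\Pi_{ij}=\sigma_i\sigma_j\,u_i^T\Sigma^{-1}u_j,\qquad\ell_i=\Pi_{ii}.\tag{6}$$

The matrix $\Pi$ is an orthogonal projection of rank $d$. Thus the *leverages* $\ell_i$ lie in $[0,1]$ and sum to $d$. Differentiation in $U$ and the matrix determinant lemma give

$$u_i\cdot\nabla w_j=\frac{\sigma_j}{\sigma_i}\Pi_{ij},\qquad\det(\Sigma-\sigma_i^2u_iu_i^T)=(1-\ell_i)\det\Sigma.\tag{7}$$

**The events.** We condition on

$$X_U=\Big\{\sum_in_iu_i\in MU+Q\Big\}.\tag{8}$$

For equality constraints, $Q=[0,q]^d$, where $q$ is any constant above a threshold that depends only on $\nu$. For inequality constraints, $Q=[0,\infty)^d$. In that case we assume that all coordinates of $\lambda(U)$ are positive on $B$, so that every constraint binds. In both cases $J$ is the rate function of $X_U$ (see the Appendix).

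Since $\nabla J$ is Lipschitz, the Hessian $S=\nabla^2J(U)$ exists for almost every $U$. Define

$$\Delta(U)=U-\int b(s_{\lambda(U)})\,u\,d\nu,\qquad
\Gamma(U)=\int\sigma^2(s_{\lambda(U)})\,(S^{1/2}u)(S^{1/2}u)^T\,d\nu.\tag{9}$$

The first integral is finite by (5) and Fatou's lemma. The vector $\Delta$ is the part of $U$ left to the condensate. The matrix $\Gamma$ compares the susceptibility of the background with that of the whole system.

We will prove that $0\le\Gamma\le I$ almost everywhere. Given $U$, let $K^*$ be a sum of $d$ independent Bernoulli variables whose parameters are the eigenvalues of $I-\Gamma(U)$. Equivalently,

$$E[z^{K^*}\mid U]=\det\big(zI+(1-z)\Gamma(U)\big).\tag{10}$$

**Limit states.** Draw $U$ uniformly from $B$, and then draw $\{n_i\}$ from $P(\cdot\mid X_U)$. A *limit state* is a subsequential limit in law of $U$ together with the point process $\sum_{i:n_i>0}\delta_{(x_i,n_i/M)}$, in the vague topology on $\mathcal X\times(0,\infty)$. The proof below shows that every subsequence has such a limit.

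The points $(Y_j,W_j)$ of a limit state are its *fragments*. Different fragments come from different sites, although their limiting types $Y_j$ may coincide. The state is *complete* if $\sum_jW_ju(Y_j)=\Delta(U)$. Otherwise part of the condensate is diffuse, as in the generalized condensation of [16]. Let $K$ be the number of fragments if the state is complete, and let $K=\infty$ if it is not.

**Theorem 1.**

**(a)** *In every limit state, the fragments satisfy $s_{\lambda(U)}(Y_j)=0$, and almost surely*

$$\Pr\{K\ge k\mid U\}\ge\Pr\{K^*\ge k\mid U\}\qquad\text{for all }k.$$

**(b)** *Along a subsequence that defines a limit state, the following are equivalent.*

*(i) Given $U$, the number $K$ has the law (10).*

*(ii) The state is almost surely complete, and $\sup_i\operatorname{Var}(n_i/M\mid X_U)\to0$ in measure on $B$.*

*(iii) With $\mathcal E_{M,L}=\sum_{i:m_i>L}w_i(1-\ell_i)$,*

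$$\lim_{L\to\infty}\limsup_{M\to\infty}\int_B\mathcal E_{M,L}\,dU=0.\tag{11}$$

**(c)** *Suppose that these conditions hold, and list the fragments in random order. Condition on $U$, on $K$, on the types $Y_j$, and on the total mass of each distinct type. Then the masses of the fragments of each type are uniform on the simplex with that total, independently for different types.*

Three remarks may help in reading the theorem.

1. If $\lambda(U)$ is interior to $\mathcal D$, then $\Gamma=I$ and $K^*=0$. Where $J$ is affine, $\Gamma=0$ and $K^*=d$. Section 5 shows that a moving condensate produces the intermediate cases.
2. Suppose that only one type has zero gap. Then, under (11), the theorem determines the entire limit law of the ranked numbers $n_i/M$. If several types have zero gap, it does not specify how $K$ is divided among them.
3. For a fixed array, $K$ can alternate between values on a fine scale in $U$, as in [5]. This is the reason for averaging over $B$. Theorem 3 removes the averaging for smooth disorder.

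## 4. The Number and the Sizes of the Fragments

The link between (4) and the conditioned system is the following lemma, proved in the Appendix. Put $\tau_i^2=\sigma_i^2(1-\ell_i)$.

**Lemma 2.** *Under $P(\cdot\mid X_U)$:*

*(a) $E(n_i-m_i)^2\le C\tau_i^2+C\,1\{\ell_i>1/2\}$.*

*(b) $\Pr\{n_i=n\}\le C/\tau_i$ for all $n$, and $\Pr\{n_i=n\}\le C/m_i$ for $n\le m_i/2$.*

*(c) For every set $\mathcal I$ of sites, $E\big|\sum_{\mathcal I}(n_i-m_i)u_i\big|^2\le C+C\sum_{\mathcal I}\sigma_i^2|u_i|^2$.*

*(d) $E\big|\sum_in_iu_i-MU\big|^2\le C$.*

We also use a random set $\mathcal S$ of $d$ sites, drawn independently of $\{n_i\}$ given $U$, with

$$\Pr\{\mathcal S=\{i_1,\dots,i_d\}\mid U\}=\frac{\det(\sigma_{i_1}u_{i_1},\dots,\sigma_{i_d}u_{i_d})^2}{\det\Sigma}.\tag{12}$$

This is the determinantal measure of $\Pi$ [17]. By the Cauchy–Binet formula and (7), it is a probability measure and $\Pr\{i\in\mathcal S\mid U\}=\ell_i$. We will count the heavily occupied sites of $\mathcal S$ and then compare them with the fragments.

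**Step 1: from occupation numbers to their means.** For each $U$, number the sites so that $w_1\ge w_2\ge\cdots$. Then $w_j\le C/j$. Let $N_{M,L}$ count the sites of $\mathcal S$ with $m_i>L$.

Pass to a further subsequence and use Skorokhod's representation. We may then assume that $U$ converges almost surely and that, for all integers $j$ and $L$,

$$\big(x_j,\ w_j,\ n_j/M,\ \ell_j,\ 1\{j\in\mathcal S\}\big)\to(Y_j,\bar w_j,W_j,\bar\ell_j,\iota_j),\qquad N_{M,L}\to N_L.$$

Let $N$ be the limit of the decreasing sequence $N_L$.

Lemma 2(a) gives $E\sum_{j>r}(n_j/M)^2\le C/r+o(1)$. The fragments are therefore the pairs $(Y_j,W_j)$ with $W_j>0$. By Lemma 2(a), $\bar w_j=0$ implies $W_j=0$. By the second bound in Lemma 2(b), $\bar w_j>0$ implies $W_j>0$ almost surely. For such $j$ we have $s_j\le1/m_j\to0$, so the fragments have zero gap.

By (5), $\sum_{j>r}\sigma_j^2|u_j|^2\le CM(1+M/r)$. Lemma 2(c) and (d) now give

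$$\sum_jW_ju(Y_j)=\sum_j\bar w_ju(Y_j).$$

Let $M\to\infty$ and then $L,r\to\infty$, with upper and lower limits in $M$. Approximation by continuous cutoffs shows that $\sum_{m_j\le L}w_ju_j$ tends to $\int b\,u\,d\nu$. Hence (4) yields

$$\sum_{j>r,\ m_j>L}w_ju_j\ \longrightarrow\ \Delta(U)-\sum_jW_ju(Y_j).\tag{13}$$

The sites in this sum satisfy $\mathbf e\cdot u_j\ge1$ and $|u_j|\le C$. Its norm is thus comparable to

$$\varrho_{M,L,r}=\sum_{j>r,\ m_j>L}w_j.$$

So $\varrho_{M,L,r}$ tends to zero on complete states, and has a positive lower limit on the others.

**Step 2: the law of $N$.** Let $\omega$ be continuous and non-increasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\psi_L(m)=\int_0^m\omega(t/L)\,dt$ and

$$\Phi_{M,L}(U)=\frac1M\sum_i\psi_L(m_i)u_i,\qquad A_{M,L}(U)=\frac1M\sum_i\omega(m_i/L)\sigma_i^2u_iu_i^T.$$

Then $\nabla\Phi_{M,L}=A_{M,L}\nabla\lambda_M$. For $0<z<1$, the Cauchy–Binet formula gives the exact identity

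$$\det\big(zI+(1-z)\nabla\Phi_{M,L}\big)=E\Big[\prod_{i\in\mathcal S}\big(z+(1-z)\omega(m_i/L)\big)\ \Big|\ U\Big].\tag{14}$$

The product lies between $z^{N_{M,L}}$ and $z^{N_{M,2L}}$.

The function $\psi_L(b(s))$ is constant near $s=0$, so the truncation removes the singularity. Consequently $\Phi_{M,L}$ and $A_{M,L}$ converge uniformly to the corresponding $\nu$-integrals $\Phi_L$ and $A_L$. The maps $\Phi_{M,L}$ are uniformly Lipschitz for fixed $L$, and $\nabla\Phi_L=A_LS$ almost everywhere.

We use the weak continuity of Jacobians [18, §8.2]: if uniformly Lipschitz maps converge uniformly, then their derivatives and Jacobian determinants converge weak-$*$ in $L^\infty$. The left side of (14) thus converges weak-$*$ to

$$\det\big(zI+(1-z)\Gamma_L\big),\qquad\Gamma_L=S^{1/2}A_LS^{1/2}.$$

Since $A_{M,L}\le\Sigma/M$, we have $A_{M,L}^{1/2}(\nabla\lambda_M)A_{M,L}^{1/2}\le I$. This inequality is linear in $\nabla\lambda_M$, so it passes to the weak limit. The limit matrix has the same eigenvalues as $\Gamma_L$, whence $\Gamma_L\le I$.

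Also $\Gamma_L\uparrow\Gamma$, because $F(\lambda(U))<\infty$ forces the types of zero gap to have $\nu$-measure zero. Thus $0\le\Gamma\le I$. Now integrate (14) against a continuous non-negative function of $U$, let $M\to\infty$, and let $L\to\infty$. We find that, **given $U$, the variable $N$ has the law (10).**

**Step 3: sites of intermediate size.** We claim that almost surely, on complete states,

$$N=\#\{j:\bar w_j>0,\ \iota_j=1\}.\tag{15}$$

The inequality $\ge$ is immediate. For the converse, fix $\delta,\eta>0$ and $L$. Choose a non-decreasing $C^1$ function $g$ with

$$g=0\text{ on }[0,L/2],\qquad g'=1\text{ on }[L,\delta M],\qquad g(m)\le\min(m,2\delta M).$$

Set $\Xi(U)=M^{-1}\sum_ig(m_i)u_i$.

The map $U\mapsto U+\Xi(U)/\eta$ is injective. Indeed, as a function of $\lambda_M$, it has a symmetric positive definite derivative on a convex domain. Its Jacobian in $U$ is

$$\frac{\det\big(\Sigma+\eta^{-1}\sum_ig'(m_i)\sigma_i^2u_iu_i^T\big)}{\det\Sigma}\ \ge\ \frac1\eta\sum_ig'(m_i)\ell_i.$$

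It maps $B\cap\{|\Xi|\le\eta\}$ to within distance $1$ of $B$. Comparing volumes gives

$$\Pr\big\{|\Xi|\le\eta,\text{ and }L<m_i\le\delta M\text{ for some }i\in\mathcal S\big\}\le C\eta,\tag{16}$$

with $C$ depending only on $B$.

For every $r$, we have $|\Xi|\le C(r\delta+\varrho_{M,L/2,r})$. On a complete state, therefore, $\limsup_M|\Xi|<\eta$ once $L$ is large and $\delta$ is small. If (15) fails, then for all $L$ and $\delta$, the set $\mathcal S$ eventually contains a site with $L<m_i\le\delta M$. By Fatou's lemma and (16), the probability that the state is complete and (15) fails is at most $C\eta$. Since $\eta$ is arbitrary, the claim follows.

Hence $N\le K$ almost surely, which proves part (a).

**Step 4: the case of equality.** We show that each of (i)–(iii) is equivalent to the following statement, for every further subsequence chosen in Step 1:

$$\text{almost surely, the state is complete and }\bar\ell_j=1\text{ whenever }\bar w_j>0.\tag{17}$$

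Since $N\le K$, condition (i) means that $N=K$ almost surely. By (15), this means that the state is complete and $\iota_j=1$ for every fragment. That is (17), because $E[\bar w_j(1-\iota_j)]=E[\bar w_j(1-\bar\ell_j)]$.

For (ii), Lemma 2(a) and the first bound in Lemma 2(b) give

$$c\tau_i^2\le1+\operatorname{Var}(n_i\mid X_U)\le C(1+\tau_i^2).$$

Moreover $\tau_j^2/M^2\to\bar w_j^2(1-\bar\ell_j)$, and $\tau_j/M\le C/j+1/M$. This proves the equivalence.

For (iii), use $\sum_j\ell_j=d$ and $w_j\le C/j$ to write

$$\mathcal E_{M,L}=\sum_{j\le r,\ m_j>L}w_j(1-\ell_j)+\varrho_{M,L,r}+O(1/r).$$

All terms are bounded, so Step 1 and Fatou's lemma, in both directions, give the equivalence along the further subsequence. If (11) fails along the original subsequence, then monotonicity in $L$ provides a subsequence along all of whose subsequences it fails. This proves part (b).

**Step 5: the sizes.** Under (17), Lemma 2(a) gives $W_j=\bar w_j$. Let $\phi(U;x_1,\dots,x_k;w_1,\dots,w_k)$ be smooth and compactly supported, with $U$ in the interior of $B$ and every $w_a>\delta$ on its support. Return to the original site labels. For distinct sites $i_1,\dots,i_k$,

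$$\int u_{i_1}\cdot\nabla_U\Big[\phi\big(U;x_{i_1},\dots,x_{i_k};w_{i_1}(U),\dots,w_{i_k}(U)\big)\Big]\,dU=0.$$

Since $\Pi$ is a projection, $\sum_{j\ne i}\Pi_{ij}^2=\ell_i(1-\ell_i)$. On the support of $\phi$, equation (7) therefore gives

$$|u_{i_1}\cdot\nabla w_{i_a}-1\{a=1\}|\le C_\delta\,\mathcal E_{M,L}^{1/2}.$$

For each $U$, at most $(C/\delta)^k$ tuples contribute. Sum over the tuples and use (11). By symmetry, for every $a\le k$,

$$\int\big(u(x_a)\cdot\nabla_U+\partial_{w_a}\big)\phi\ d\alpha_k=0.\tag{18}$$

Here $\alpha_k$ is the expected counting measure of ordered $k$-tuples of distinct fragments, recorded together with $U$.

Let $\beta_k$ be the same measure restricted to the event $K=k$. We have $K\le d$ and, for $K\ge k$,

$$1\{K=k\}=\sum_r(-1)^r\binom{K-k}r.$$

Thus $\beta_k$ is a finite linear combination of marginals of the measures $\alpha_{k+r}$. Identity (18) passes to these marginals, since the extra variables are not differentiated. It therefore holds for $\beta_k$.

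The type variables are not differentiated either. We may thus restrict $\beta_k$ to any given pattern of coincidences among the types. If $x_a=x_{a'}$ in this pattern, subtracting two instances of (18) gives

$$\int(\partial_{w_a}-\partial_{w_{a'}})\phi\ d\beta_k=0.$$

Disintegrate with respect to $U$, the types, and their total masses. Almost every conditional law has zero distributional gradient on a product of open simplices. Such a law is uniform. This proves part (c). ∎

## 5. Applications

### 5.1. Networks with independent disorder

An open Jackson network has the steady state (1), with $p_i$ the utilization of queue $i$. Let its $M$ types be sampled independently from a compactly supported probability measure $\nu$ that satisfies the assumptions of Section 3.

Write $G_\lambda(t)=\nu\{s_\lambda\le t\}$. Our edge condition is the following. There are $C,\kappa,t_0>0$ and a neighbourhood $\Lambda$ of $\lambda(B)$ such that, for all $\lambda\in\Lambda$, the function $G_\lambda$ is absolutely continuous on $[0,t_0]$ and

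$$G_\lambda'\le CG_\lambda^{\kappa}\quad\text{almost everywhere on }[0,t_0].\tag{19}$$

This extends to several constraints the power-law vanishing of the density assumed in [1].

**Theorem 2.** *Assume (19). For every $\eta>0$ there are sets $\mathcal G_M$ of samples, of probability at least $1-\eta$ for large $M$, such that every sequence of samples from these sets satisfies the assumptions of Section 3 and (11). Thus the law (10) and Theorem 1(c) hold in probability with respect to the disorder.*

*Proof.* Let $\mathcal G_M'$ be the event that $|\nu_M-\nu|\le M^{-1/4}$ on every half-space. Its probability tends to one by the Vapnik–Chervonenkis inequality [19]. Along these events $\nu_M\to\nu$. For large $M$ we then have $\lambda_M(B)\subset\Lambda$, and $G_\lambda(0)\le M^{-1/4}$ for $\lambda\in\lambda_M(B)$.

Change variables from $U$ to $\lambda$, and let $F_M^{(i)}$ be $F_M$ with site $i$ deleted. By (7),

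$$\int_B\mathcal E_{M,L}\,dU=\frac1M\sum_i\int_{\lambda_M(B)}m_i\,1\{m_i>L\}\det\nabla^2F_M^{(i)}(\lambda)\,d\lambda.$$

On this domain $m_i\le C_1M$ and $|\nabla F_M^{(i)}|\le C_1$. Enlarge the domain to the set $\Lambda_i$ of all $\lambda\in\Lambda$ for which the other sites have positive gaps, $|\nabla F_M^{(i)}|\le C_1$, and $G_\lambda(0)\le M^{-1/4}$. Keep the restriction $L<m_i\le C_1M$.

The set $\Lambda_i$ and the determinant do not depend on $x_i$, so we may average over $x_i$ first. For $\lambda\in\Lambda_i$, condition (19) gives $G_\lambda(t)\le M^{-1/4}+Ct$, and then $G'_\lambda(t)\le C(M^{-\kappa/4}+t^\kappa)$. For $L\ge1/t_0$, it follows that

$$\int_{L<b(s_\lambda)\le C_1M}b(s_\lambda)\,d\nu\le\int_{c/M\le t\le1/L}\frac{G_\lambda'(t)}t\,dt\le C\big(M^{-\kappa/4}\ln M+L^{-\kappa}\big).$$

The remaining integral $\int_{\Lambda_i}\det\nabla^2F_M^{(i)}\,d\lambda$ is at most the volume of a ball of radius $C_1$. Indeed, either $\nabla F_M^{(i)}$ is injective or the determinant vanishes identically.

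Fix $k_0$ with $2^{k_0}\ge1/t_0$. The variable

$$Z_M=\sum_{k_0\le k\le\ln M}k\int_B\mathcal E_{M,2^k}\,dU$$

then satisfies $E[Z_M;\mathcal G'_M]\le C$. Take $\mathcal G_M=\mathcal G_M'\cap\{Z_M\le2C/\eta\}$. On this set $\int_B\mathcal E_{M,2^k}\,dU\le2C/(k\eta)$, which gives (11). ∎

### 5.2. A moving condensate

Let $d\ge2$, $u=(1,v)$, $U=(U_0,V)$ and $\lambda=(\lambda_0,\theta)$. The boundary of $\mathcal D$ is $\lambda_0=-H(\theta)$, where $H(\theta)=\max_{\mathcal X}(\theta\cdot v-\epsilon)$.

Suppose that $H$ is $C^2$ on an open set, and put $v^*=\nabla H$ and $R=\nabla^2H$. Suppose also that the boundary gap $s=\epsilon+H(\theta)-\theta\cdot v$ satisfies, locally uniformly in $\theta$,

$$s\ge c|v-v^*|^2,\qquad\nu\{s\le t\}\le Ct^{1+c}\quad(t\le1).\tag{20}$$

The corresponding condensed phase consists of the points $U=\int b(s)u\,d\nu+\rho\,(1,v^*)$ with $\rho>0$. By convexity, these have $\lambda(U)=(-H(\theta),\theta)$. Define

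$$\chi=\int\sigma^2(s)(v-v^*)(v-v^*)^T\,d\nu.$$

By (20), this integrand is $O(1/s)$ near zero gap and is uniformly integrable. We may therefore differentiate $\tilde F(\theta)=F(-H(\theta),\theta)$ twice, by replacing $s$ with $s+\eta$ and letting $\eta\downarrow0$. The result is

$$\nabla\tilde F=\int b(s)(v-v^*)\,d\nu,\qquad\nabla^2\tilde F=\chi-R\int b(s)\,d\nu.$$

Differentiating the optimality condition $V=U_0\nabla H+\nabla\tilde F$ now gives

$$\nabla^2J=A^T(\chi+\rho R)^{-1}A,\qquad A(U_0,V)=V-U_0v^*.$$

Hence the eigenvalues of $\Gamma$ are $0$ and those of $(\chi+\rho R)^{-1}\chi$. Equation (10) becomes

$$E[z^{K^*}\mid U]=z\,\frac{\det(\chi+z\rho R)}{\det(\chi+\rho R)}.\tag{21}$$

A fixed condensing state, as in the hopping model of [1], has $R=0$ and $K^*=1$. For $d=2$, formula (21) is (2).

**Theorem 3.** *Let the pairs $(\epsilon_i,v_i)$ be independent, with a density that is continuous and positive on a compact convex body in $(0,\infty)\times\mathbb R^{d-1}$ and vanishes outside it. Assume that the boundary of the body is $C^2$ with positive curvature. Fix any $U$ in the condensed phase, with all constraints binding in the inequality case.*

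*Then, under the joint law of the disorder and the conditioned configuration, the ranked numbers $n_i/M$ converge in distribution. The limit consists of the ranked pieces of $[0,\rho]$ cut at $K^*-1$ independent uniform points, followed by zeros, where $K^*$ has the law (21).*

We first record an observation that is used here and in Section 5.3. Let $y_i=(v_i-v_0)/h$ for some centre $v_0$, with $Mh^2\to\infty$. Suppose that

$$s_i\ge ch^2(1+|y_i|^2)\tag{22}$$

for all but a fixed finite number of sites, and that $(y_i,w_i)$ converges for the exceptional sites.

Replacing $u_i$ by $\tilde u_i=(1,y_i)$ does not change the leverages. By (5), the sites that obey (22) contribute at most $Ch^{-2}\sum_i s_i\sigma_i^2\le CM/h^2=o(M^2)$ to the new matrix $\Sigma$. Thus

$$M^{-2}\Sigma\to\sum_i\bar w_i^2\,\tilde u_i\tilde u_i^T.\tag{23}$$

By the min–max principle, **the total leverage of the sites with $\bar w_i>0$ has lower limit at least the rank of this matrix.**

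*Proof of Theorem 3.* A cap of small depth $t$ has measure of order $t^{(d+1)/2}$, and its base has area of order $t^{(d-1)/2}$. Together with the positive curvature, this gives (19) and (20). By Theorem 2, the assertion holds after averaging over any small ball. It suffices to show that the law converges along every sequence $U_M\to U$, to a limit that depends only on $U$. That limit is then continuous in $U$, and it is identified by its averages over balls.

Let $s_i^0$ be the gaps at $\lambda(U_M)$, and let $v^*$ be the corresponding contact point. Put

$$h=M^{-1/(d+1)},\qquad y_i=(v_i-v^*)/h,\qquad t_i=s_i^0/h^2.$$

Then $Mh^2\to\infty$ and $t_i\ge c|y_i|^2$. The points $(y_i,t_i)$ converge in law to a homogeneous Poisson process on $\{t\ge\frac12y^TR^{-1}y\}$. Couple them so that they converge almost surely.

Parametrize $\lambda$ by $(a,\vartheta)$, so that the gaps are $h^2(t_i-a-\vartheta\cdot y_i)$. Let $\Psi_M(a,\vartheta)$ be $h^{-2}[F_M(\lambda)-\lambda\cdot U_M]$ minus its value at the origin. For $(a,\vartheta)$ in a bounded set, choose $t_*$ so that $|a+\vartheta\cdot y_i|\le t_i/2$ whenever $t_i>t_*$.

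First omit the sites with $t_i\le t_*$. We claim that the gradient of the remaining function tends to $(-\rho,\chi\vartheta)$ in probability, uniformly on the bounded set. For the $a$-derivative, this is the law of large numbers, with uniformly integrable bound $C/s_i^0$. At the origin, the $\vartheta$-gradient equals

$$\frac1h\Big[\frac1M\sum_ib(s_i^0)(v_i-v^*)-\int b(s^0)(v-v^*)\,d\nu\Big]+O_P\big((Mh^2)^{-1}\big).$$

The summands have bounded variance by (20), so this is $O_P(h^{-1}M^{-1/2})\to0$. By the mean value theorem, the increment from the origin to $(a,\vartheta)$ is

$$\frac1M\sum_{t_i>t_*}\sigma^2(\tilde s_i)(v_i-v^*)\big(ha+\vartheta\cdot(v_i-v^*)\big),$$

where $\tilde s_i$ lies between the old and the new gap. Its terms are again bounded by $C/s_i^0$, so it tends to $\chi\vartheta$. This proves the claim.

The finitely many omitted sites add logarithmic barriers with coefficient $1/(Mh^2)\to0$. By convexity, the minimizer of $\Psi_M$ converges to the solution $(a^*,\vartheta^*)$ of

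$$\text{minimize }-\rho a+\tfrac12\vartheta^T\chi\vartheta\quad\text{subject to }a+\vartheta\cdot y_i\le t_i\text{ at all Poisson points}.$$

This problem is coercive, and its solution is unique because $\chi>0$ and $\rho>0$.

The Poisson points are in general position, so the vectors $\tilde u_i$ of the active constraints are linearly independent. All other sites obey (22), with a random constant. The equation $\nabla\Psi_M=0$ gives

$$\sum_{i\text{ active}}w_i\tilde u_i\to(\rho,-\chi\vartheta^*).$$

The active weights therefore converge to a function of the Poisson process and $U$. By (23), $\ell_i\to1$ whenever $\bar w_i>0$. Lemma 2(a) then gives $\sum_i(n_i/M-w_i)^2\to0$ in probability, as required. ∎

### 5.3. The ideal Bose gas with prescribed momentum

Take a three-dimensional flat torus of fixed shape and volume $M=h^{-3}$. Its momenta form a lattice $h\mathcal L$, where $\mathcal L$ has covolume $(2\pi)^3$. Let

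$$\epsilon_k=1+\beta|k|^2/2,\qquad u_k=(1,k),$$

where the additive constant is a reference chemical potential. We use the equality event (8), which prescribes particle number and total momentum up to a bounded error.

The critical density is $\rho_c=\zeta(3/2)(2\pi\beta)^{-3/2}$. Draw $U$ uniformly from a ball in $\{U_0>\rho_c\}$, and let $\varphi=1-\rho_c/U_0$ be the condensate fraction.

**Theorem 4.** *Every limit state is complete. As $M\to\infty$ and then $\delta\to0$, the affine dimension of $\{k:n_k>\delta M\}$ converges in law, jointly with $U$, to a variable $D$ that is $\mathrm{Binomial}(3,\varphi)$ given $U$.*

*If all Delaunay cells of $\mathcal L$ are simplices, then $K=D+1$ and the masses form a uniformly broken stick. For a cubic box, $K=2^D$.*

*Proof.* Here $v^*=\theta/\beta$, $R=I/\beta$ and $s=\beta|k-v^*|^2/2$, so (20) holds. Integration by parts gives $\chi=\rho_cI/\beta$. By (21), $N-1$ is $\mathrm{Binomial}(3,\varphi)$.

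At finite $M$, the gaps have the form $s_k=\frac\beta2(|k-\bar k|^2-r)$. Their positivity forces $r\le Ch^2$. Let $k_0$ be a lattice point nearest to $\bar k$, and put $y_k=(k-k_0)/h\in\mathcal L$. Then (22) holds outside a bounded set of values of $y_k$. The modes that obey (22) and have $m_k>L$ carry mass at most

$$\frac C{Mh^2}\sum_{y\in\mathcal L,\ |y|\le C/(h\sqrt L)}\frac1{1+|y|^2}\le CL^{-1/2}+o(1).$$

By Step 1, every limit state is complete.

In Step 1, include the limits of $(\bar k-k_0)/h$ and of the lattice vectors $y_k$ of the ranked sites. Let $D$ be the affine dimension of the vectors $y_k$ of the fragments. The matrix in (23) has rank $D+1$. The set $\mathcal S$ contains at most $D+1$ fragments, since its vectors are linearly independent. By (23), the expected number it contains is asymptotically at least $D+1$. Thus (15) gives $N=D+1$.

A fragment has $s_k=O(1/M)=o(h^2)$. All fragments are therefore nearest lattice points to the limit of $(\bar k-k_0)/h$, so they are vertices of one Delaunay cell. If that cell is a simplex, then $K=D+1=N$ and Theorem 1(c) applies.

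For a cubic box,

$$s_k=s_{k_0}+\gamma_1(k_1)+\gamma_2(k_2)+\gamma_3(k_3),$$

where each $\gamma_a$ is non-negative and is $o(h^2)$ at no more than two points. A mode is a fragment exactly when all four terms are $O(1/M)$. The fragments thus form a product of three sets with one or two elements each, and $K=2^D$. ∎

The cubic box shows that the inequality in Theorem 1(a) can be strict. By Theorem 1(b), some of its occupation numbers must then have thermal fluctuations of order $M$, on a non-vanishing fraction of the ball $B$.

## Appendix

We prove Lemma 2. Let $P_\lambda$ be the product geometric law with means $m_i$. Call a set $\mathcal I$ of sites *rich* if it contains at least $c_0M/3$ bulk sites from each ball of Lemma 1. Write

$$T_{\mathcal I}=\sum_{\mathcal I}(n_i-m_i)u_i,\qquad\Sigma_{\mathcal I}=\sum_{\mathcal I}\sigma_i^2u_iu_i^T,$$

$$\pi_{\mathcal I}=(\det\Sigma_{\mathcal I})^{-1/2},\qquad|a|_{\mathcal I}^2=a^T\Sigma_{\mathcal I}^{-1}a.$$

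The subscript is dropped for the set of all sites. With $Q_0=[0,q]^d$, we first show that every rich set satisfies

$$P_\lambda\{T_{\mathcal I}\in a+Q_0\}\le\frac{C\pi_{\mathcal I}}{(1+|a|_{\mathcal I})^4},\qquad P_\lambda\{T_{\mathcal I}\in Q_0\}\ge c\pi_{\mathcal I}.\tag{A.1}$$

Split $T_{\mathcal I}=T_1+T_2$, where $T_1$ contains the sites with $m_i\le L_0$.

**Light sites.** We use Fourier smoothing, as in [20]. The covariance of $T_1$ is comparable to $MI$. By (5), the absolute moments of its summands, of any fixed order, add up to $O(M)$. Its characteristic function has modulus

$$\prod_i\big(1+4\sigma_i^2\sin^2(\xi\cdot u_i/2)\big)^{-1/2}\le e^{-cM|\xi|^2}\qquad(|\xi|\le\xi_0),$$

where $\xi_0$ depends only on the $d$ balls. Let $g$ be a Schwartz function whose Fourier transform is supported in $|\xi|\le\xi_0$. Fourier inversion and Lyapunov's central limit theorem give, uniformly in $a$,

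$$E_\lambda\,g(T_1-a)=\mathcal N(a)\int g+o(M^{-d/2}).$$

Here $\mathcal N$ is the centred normal density with the covariance of $T_1$.

Fix such a function $g_0\ge0$ with $g_0(0)>0$. A finite positive combination of its translates majorizes the indicator of $Q_0$. A translate of $g_0(y)(1-4|y|^2/q^2)/\max g_0$ minorizes that indicator, and has positive integral when $q$ is large. Hence $P_\lambda\{T_1\in a+Q_0\}$ is always at most $CM^{-d/2}$, and it is at least $c_AM^{-d/2}$ for $|a|\le A\sqrt M$.

To add decay, divide $T_1$ into two parts that share the bulk sites evenly. If $T_1\in a+Q_0$, one part has norm at least $|a|/2-C$. Apply Rosenthal's moment inequality to that part and the upper bound just proved to the other. This yields

$$P_\lambda\{T_1\in a+Q_0\}\le CM^{-d/2}\big(1+|a|/\sqrt M\big)^{-d-5}.\tag{A.2}$$

**Heavy sites.** There are $O(M)$ sites in $T_2$, and their vectors $u_i$ are bounded. A geometric variable is the integer part of an exponential one, and is independent of the fractional part. Let $\Theta$ be the sum of these centred fractional parts times $u_i$, plus an independent normal vector of covariance $MI$.

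Then $\Theta$ is independent of $T_2$, and $E|\Theta|^2\le CM$. The vector $Z=T_2+\Theta$ is centred and log-concave, with covariance comparable to $\Sigma_{\mathcal I}$.

A centred log-concave density with identity covariance is at most $C_de^{-c_d|y|}$ everywhere, and at least $c_d$ for $|y|\le1/9$ [21, 22]. Since $|\Theta|\le C\sqrt M$ with probability at least $1/2$, the upper bound gives

$$P_\lambda\{|T_2-y|\le\sqrt M\}\le C\pi_{\mathcal I}M^{d/2}e^{-c|y|_{\mathcal I}}.\tag{A.3}$$

The lower bound, independence and (A.3) give

$$c\pi_{\mathcal I}M^{d/2}\le\Pr\{|Z|\le\sqrt M\}\le P_\lambda\{|T_2|\le(A+1)\sqrt M\}+CA^{-2}\pi_{\mathcal I}M^{d/2}.$$

Choose $A$ large and use the lower bound for $T_1$. This proves the second inequality in (A.1). For the first, combine (A.2) and (A.3), summing over a grid of cubes of diameter $\sqrt M$ and using $|y|_{\mathcal I}\le C|y|/\sqrt M$.

**Conditioning.** Relative to $P_\lambda$, the law $P(\cdot\mid X_U)$ has density proportional to $e^{-\lambda_M\cdot T}1\{T\in Q\}$. By (A.1), the normalizing constant lies between $c\pi\ge cM^{-d}$ and $C$. The optimal values in Lemma 1 converge, so $-M^{-1}\ln P(X_U)\to J(U)$.

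If $Q$ is the orthant, tile it by translates of $Q_0$. Their weights decay exponentially, because all coordinates of $\lambda_M$ are bounded below by a positive constant. Summing (A.1) over the tiles proves (d). For either choice of $Q$, the same summation gives the following bound. If a set $\mathcal J$ of sites has a rich complement $\mathcal I$, then the conditional law of $(n_i)_{i\in\mathcal J}$ has density at most

$$C\,\frac{\pi_{\mathcal I}}\pi\,\big(1+|T_{\mathcal J}|_{\mathcal I}\big)^{-4}\tag{A.4}$$

with respect to $P_\lambda$.

Take $\mathcal J=\{i\}$. Then $\pi_{\mathcal I}/\pi=(1-\ell_i)^{-1/2}$ and $|u_i|^2_{\mathcal I}=\ell_i/\tau_i^2$. Also $P_\lambda\{n_i=n\}\le1/(1+m_i)\le1/\sigma_i$. If $\ell_i\le1/2$, the density (A.4) is bounded, and (a) and (b) follow. If $\ell_i>1/2$, we obtain

$$P\{n_i=n\mid X_U\}\le\frac C{\tau_i}\Big(1+\frac{|n-m_i|}{\tau_i}\Big)^{-4},$$

which again gives (a) and (b).

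For (c), fewer than $4d$ sites have $\ell_i>1/4$. Their vectors $u_i$ are bounded, since $\Sigma\ge cMI$, so (a) applies to them one at a time. Divide the other sites into two classes with rich complements. Cut each class into at most $4d+1$ groups of total leverage at most $1/2$. Deleting one group leaves a covariance at least $\Sigma/2$, so the density (A.4) is bounded for each group. The Cauchy–Schwarz inequality over this bounded number of groups proves (c). ∎
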